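# PARTIALLY LINEAR ADDITIVE BANDITS: THE MINIMAX EXPONENT FOR A FIXED NUMBER OF COMPONENTS AND OBLIVIOUS CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In regression, a sum of a fixed number of smooth functions can be estimated at the rate of its hardest summand. For bandits with many actions, this principle has relied on product action sets or on Hilbert-space assumptions. We study rewards that are a linear function plus a fixed number of Hölder functions of known feature blocks with known smoothness. The action sets are arbitrary and may change over time, but are chosen obliviously. We prove that the minimax regret is $T^{(1+\alpha)/(2+\alpha)+o(1)}$ for fixed linear dimension, where $\alpha$ is the largest ratio of dimension to smoothness among the components. For univariate Lipschitz components, this lowers the best exponent we know of from $3/4$ to the optimal $2/3$. The $o(1)$ term cannot be replaced by logarithmic factors: three equally smooth components on disjoint blocks of equal size already force an extra factor $\exp(\Omega(\sqrt{\log T}))$. The upper bound rests on a new theorem about sparse vectors. Any sufficiently redundant family of bounded vectors with a fixed number of nonzero entries contains a subfamily whose members reproduce one another, to very high accuracy, with weights of subpolynomial $\ell_1$ norm.

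## 1 INTRODUCTION

A contextual bandit agent repeatedly sees the features of the available actions, picks one, and observes its reward. How fast it learns depends on the reward model. A linear model can be learned with $\widetilde O(\sqrt T)$ regret, but it may be wrong. A general $\beta$-smooth function of $q$ features costs $T^{(\beta+q)/(2\beta+q)}$, which is nearly linear for moderate $q$.

Sums of simple components lie between these extremes. Anonymous (2026) studies a linear function plus one function in a reproducing kernel Hilbert space (RKHS). That paper bounds the regret by the sum of the usual bounds for the two parts, and names additive nonparametric parts as a natural next step. In regression, the benefit of additivity is Stone's dimensionality reduction principle: a sum of Hölder functions is no harder to estimate than its hardest summand (Stone, 1985; 1994).

Stone's principle concerns average error. A bandit agent must instead evaluate the single best action, and the action set may couple the components in any way. Approximating the components by $m$ basis functions gives a misspecified linear bandit, in which the approximation error can be amplified by $\sqrt m$ (Lattimore et al., 2020). This raises the question:

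*if the features of the available actions are coupled arbitrarily, is a sum of smooth components still as easy to learn as its hardest component?*

For a fixed number of components and oblivious contexts, the answer is yes for the exponent of the regret, and no if only logarithmic factors are allowed.

**Contributions.**

- **Short representations of sparse vectors.** For fixed sparsity, we prove that a redundant family of bounded sparse vectors contains a subfamily whose members nearly reproduce one another with subpolynomial $\ell_1$ weight (Theorem 2). No conditioning or expansion is assumed.
- **Algorithmic design.** We give `AddElim`, an elimination algorithm whose confidence widths solve a convex program. With a fixed number of nonzero features per action, it amplifies misspecification by $T^{o(1)}$ in place of $\sqrt m$ (Theorem 3).
- **Regret guarantee.** With $p$ linear features and a fixed number of Hölder components, the regret is at most $(p+1)\,T^{(1+\alpha)/(2+\alpha)}\exp((\log T)^{1-c})$ for some $c>0$ (Theorem 3). The exponent of $T$ is optimal.
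- **Regret lower bound.** With three components of equal smoothness on disjoint blocks of equal size, every algorithm pays an extra factor $\exp(\Omega(\sqrt{\log T}))$, even on a fixed finite action set (Theorem 4).

## 2 Related Works

**Smooth and Additive Bandits.** The minimax exponent for one Hölder function is classical (Kleinberg, 2004; Liu et al., 2021). Cai & Pu (2022) obtain the univariate exponent for additive Hölder functions on the full cube, where the coordinates can be varied independently. With a bounded number of actions, reductions to regression also transfer Stone's rate (Foster & Rakhlin, 2020), but they pay polynomially in the number of actions. Additive kernels (Kandasamy et al., 2015) can be combined with kernel bandit algorithms (Valko et al., 2013) on general action sets. However, embedding a univariate Hölder ball in a Matérn RKHS costs half a derivative.

**Misspecified Linear Bandits.** With $m$ features and uniform error $\delta$, the regret contains a term $\sqrt m\,\delta T$ that cannot be removed in general (Du et al., 2020; Lattimore et al., 2020; Takemura et al., 2021). Maran & Szepesvári (2026) sharpen such guarantees for kernel models.

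For $k\ge2$ univariate $\beta$-Hölder components on arbitrary action sets, the best exponent we can derive from all of these results is

$$\min\Big\{\frac{\beta+k}{2\beta+k},\ \frac12+\frac1{4\beta}\Big\}.$$

Theorem 3 gives $(\beta+1)/(2\beta+1)$, which is strictly smaller for every $\beta>0$.

**Spanners and Expansion.** For the incidence vectors of a graph, short representations are provided by graph spanners (Althöfer et al., 1993) and by the localization of electrical flows (Schild et al., 2018). Theorem 2 is an analogue for any fixed sparsity and real entries. Its proof borrows four ideas:

- decomposition into pieces whose small sets expand (Arora et al., 2015);
- Nash inequalities for Markov chains (Diaconis & Saloff-Coste, 1996);
- operator algebras graded by clusters, from many-body spectral theory (Amrein et al., 1996);
- outlier removal with a determinant potential (Dunagan & Vempala, 2004).

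## 3 Partially linear additive bandits

### 3.1 Notations and definitions

Let $[n]=\{1,\dots,n\}$ and $\bar p=p+1$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The Hölder ball $\mathcal H(d,\beta,B)$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of that top order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $B$.

### 3.2 Problem Setting

In round $t\le T$, each action $a$ in a finite or infinite set has a context $(x_{t,a},z_{t,a})\in\mathbb R^p\times[0,1]^q$ with $\|x_{t,a}\|_2\le1$. The agent sees all contexts, plays $a_t$, and receives $r_t=g_*(x_{t,a_t},z_{t,a_t})+\varepsilon_t$, where

$$g_*(x,z)=\langle x,\theta_*\rangle+f_*(z),\qquad \|\theta_*\|_2\le B.$$

We assume that each round has an optimal action, and define

$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Big(\max_a g_*(x_{t,a},z_{t,a})-g_*(x_{t,a_t},z_{t,a_t})\Big).$$

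**Assumption 1 (Oblivious contexts and noise).** The $\varepsilon_t$ are independent, centered and 1-sub-Gaussian. The contexts are arbitrary, but are chosen before the interaction and independently of the noise.

This covers fixed action sets and i.i.d. action sets. It excludes contexts that react to past play, which Anonymous (2026) allows.

**Assumption 2 (Additivity).** We have $f_*(z)=\sum_{j=1}^k f_j(z_{S_j})$ with $f_j\in\mathcal H(|S_j|,\beta_j,B)$. The blocks $S_j\subseteq[q]$ may overlap. The blocks, the $\beta_j$ and $B$ are known. We write

$$\alpha=\max_j |S_j|/\beta_j .$$

The algorithm uses only the following consequence of additivity.

**Assumption 3 (Sparse approximation).** There are known $\delta\le1$ and $m\le T$, and a known map $\phi$ whose values are $s$-sparse vectors in $[-1,1]^m$. For some $\vartheta$ with $\|\vartheta\|_\infty\le B$, we have $|f_*(z)-\langle\phi(z),\vartheta\rangle|\le\delta$ for all $z$.

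**Remark 1 (Piecewise polynomials).** Given $h\in(0,1)$, divide the domain of $f_j$ into cubes of side $1/\lceil h^{-1/\beta_j}\rceil$. On each cube, take the Taylor monomials of degree at most $\lceil\beta_j\rceil-1$ as features. By Taylor's theorem, Assumption 2 gives a sparse approximation with

$$\delta=O(h),\qquad m=O(h^{-\alpha}),\qquad s=\sum_j\binom{\lceil\beta_j\rceil-1+|S_j|}{|S_j|}.$$

The sparsity $s$ does not depend on $h$.

## 4 Main Results

### 4.1 The AddElim algorithm

`AddElim` combines the layered elimination of Auer (2002) and Chu et al. (2011) with bias-aware linear estimation in the style of Donoho (1994).

We first round $x$ to a $1/T$-net of the unit ball, and the entries of $\phi(z)$ to multiples of $1/T$. The rounded features $v=(x,\phi)$ lie in a set $\mathcal V$ with $|\mathcal V|\le(3T)^p(3mT)^s$. The approximation error becomes $\delta'=\delta+(s+1)B/T$. From now on $(x_t,\phi_t)$ denotes the rounded feature played in round $t$.

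**Algorithm 1** `AddElim`

1. Set $\Psi_\ell=\emptyset$ for $\ell=1,\dots,\ell_*=\lceil\log_2T\rceil$.
2. In round $t$, make all actions active. For $\ell=1,\dots,\ell_*$:
   - If an active action has $b_{\Psi_\ell}>2^{-\ell}$, play it, add $t$ to $\Psi_\ell$, and end the round.
   - Otherwise keep the active actions whose estimate $\hat g_{\Psi_\ell}$ is within $2^{1-\ell}$ of the largest.
3. If all levels are passed, play any active action.

All ties are broken by fixed rules.

**Reward estimation.** Let $\kappa=\sqrt{2\log(2T^3|\mathcal V|)}$. For a set $\Psi$ of past rounds, define the width

$$b_\Psi(x,\phi)=\min_{w\in\mathbb R^\Psi}\Big\{B\Big\|x-\sum_iw_ix_i\Big\|_2+B\Big\|\phi-\sum_iw_i\phi_i\Big\|_1+\delta'(1+\|w\|_1)+\kappa\|w\|_2\Big\}.\tag{1}$$

The estimate is $\hat g_\Psi(x,\phi)=\sum_iw_ir_i$ for a minimizing $w$.

**Uncertainty modeling.** The width (1) is a valid confidence radius.

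**Theorem 1 (Confidence bounds).** *Under Assumptions 1 and 3, with probability at least $1-1/T$, we have $|\hat g_{\Psi_\ell}-g_*|\le b_{\Psi_\ell}$ for every round, level and action.*

*Proof.* See Appendix A. □

### 4.2 Regret Upper Bound

The $\ell_1$ norm in (1) multiplies the approximation error. Least-squares arguments bound this norm only by about $\sqrt m$. The next theorem removes that loss.

**Theorem 2 (Short representations).** *For every $s$ there are $c>0$ and $T_0$ with the following property. Let $T\ge T_0$ and $\Lambda=\exp((\log T)^{1-c})$. Let $\phi_1,\dots,\phi_N\in[-1,1]^m$ be $s$-sparse, with $\Lambda m\le N\le T$. Then there is a nonempty $I\subseteq[N]$ such that each $a\in I$ has a weight vector $w$, supported on $I\setminus\{a\}$, with*

$$\|w\|_1\le\Lambda,\qquad\|w\|_\infty\le\frac{\Lambda m}N,\qquad\Big\|\phi_a-\sum_bw_b\phi_b\Big\|_\infty\le\exp(-\log^2T).$$

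**Discussion of Theorem 2.** The conclusion holds for every member of $I$, and hence for the one that was played last. This makes it usable online.

The main obstacle in the proof is that the matrix with rows $\phi_a$ may be extremely ill-conditioned. We first pass to a weighted subfamily that expands with respect to every subset of the $s$ nonzero positions. We then treat these subsets in order of size. Once the smaller subsets are well-conditioned, expansion leaves only a few intermediate singular values in each connected component. We add the corresponding singular vectors as new features and delete the rare rows on which they are large. At the end, the projection onto the enlarged feature space is dominated entrywise by a subpolynomial multiple of a Markov operator. Its rows give the weights. The proof is in Appendix B.

**Theorem 3 (Regret upper bound of `AddElim`).** *Let Assumption 1 hold.*

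1. *Under Assumption 3, there is $c=c(s)>0$ such that, for $T\ge T_0(s,B)$,*
$$\mathrm{Reg}_T\le\exp\big((\log T)^{1-c}\big)\big(\bar p\sqrt{mT}+\sqrt{\bar p}\,\delta T\big).$$
2. *Under Assumption 2, with the features of Remark 1 at $h=T^{-1/(2+\alpha)}$ and for $T\ge T_0$,*
$$\mathrm{Reg}_T\le\bar p\;T^{\frac{1+\alpha}{2+\alpha}}\exp\big((\log T)^{1-c}\big).$$
*Here $c>0$ and $T_0$ depend only on $B$, $k$ and the pairs $(|S_j|,\beta_j)$.*

**Discussion of Theorem 3.** Neither bound depends on the number of actions or on how their features are coupled. In the first bound, only the $p$ dense features amplify misspecification polynomially. The constant $c$ is small and decreases with $s$, so the theorem says nothing about a number of components that grows with $T$. We do not claim that the dependence on $p$ is optimal. The proof is in Appendix C.

### 4.3 Regret Lower Bound

Here the noise is $\mathcal N(0,1)$ and $\theta_*=0$.

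**Theorem 4 (Regret lower bound).** *Under Assumption 2, for all large $T$, there is a fixed finite action set on which every policy has worst-case regret at least*

1. *$c\,T^{\frac{1+\alpha}{2+\alpha}}$ in general, and*
2. *$T^{\frac{1+\alpha}{2+\alpha}}\exp(c\sqrt{\log T})$ if three components have disjoint blocks of the same size $d$ and the same smoothness $\beta$, with $d/\beta=\alpha$.*

*The constant $c>0$ depends only on $B$ and the pairs $(|S_j|,\beta_j)$.*

**Discussion of Theorem 4.** The first part is the classical bound for one component. Together with Theorem 3, it determines the minimax exponent. The second part is new. It shows that the regret of a sum can exceed the sum of the individual regrets by more than every power of $\log T$.

In the construction, the actions are the edges of a 3-uniform hypergraph without short cycles. Coarse bumps raise the reward of one edge, and their effect on other edges halves at each step away from it. Fine bumps cancel what remains. The proof is in Appendix D.

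## 5 Conclusion

For a fixed number of Hölder components and oblivious contexts, the regret exponent is that of the hardest component on every action set. For three components as in Theorem 4, the price of coupling lies between $\exp(\Omega(\sqrt{\log T}))$ and $\exp((\log T)^{1-c})$. Its exact order remains open. So does the case of adaptive contexts, which are harder even for linear rewards (Jin, 2026).

## A Proof of Theorem 1

Condition on the contexts. Draw independent copies $\varepsilon_{t,\ell}$ of $\varepsilon_t$ for $\ell\le\ell_*+1$. Use $\varepsilon_{t,\ell}$ when round $t$ ends at level $\ell$, where level $\ell_*+1$ means step 3. The level of a round is determined by the past, so this does not change the law of the interaction.

Widths do not depend on rewards. By induction on $\ell$ and $t$, the set $\Psi_\ell$ and the actions played in it are therefore functions of the noise at levels below $\ell$. So for each $t$, $\ell$ and $v\in\mathcal V$, the minimizer $w$ in (1) is independent of $(\varepsilon_{i,\ell})_i$. Hence

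$$\Pr\Big(\Big|\sum_iw_i\varepsilon_{i,\ell}\Big|>\kappa\|w\|_2\Big)\le2\exp(-\kappa^2/2).$$

Take a union bound over at most $T^2|\mathcal V|$ triples. The other three terms of (1) bound the bias, by Hölder's inequality. □

## B Proof of Theorem 2

Write $\phi_a(i)=\sum_{j\le s}\xi_j(a)\mathbf 1\{h_j(a)=i\}$, where $h_j:[N]\to[m]$ and $|\xi_j|\le1$. The letters $U,V$ denote subsets of $[s]$, nonempty unless stated otherwise.

Let $0<\eta\le2^{-s-1}$ and $\rho=\eta^{-1}\log\log T$. A quantity is **tame** if it is at most $\exp(\rho^C)$, where $C$ depends only on $s$. The number $\log T$ is tame. So are sums, products and $\rho^C$-th powers of tame quantities.

The proof uses a number of such operations that is bounded in terms of $s$. Hence one exponent $C_*\ge1$, independent of $\eta$ and $T$, serves throughout. We take $\eta=(\log T)^{-1/(2C_*+2)}$ and $T$ large. Every tame quantity below is then at most $\exp(\sqrt{\log T})$.

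### B.1 An expanding subfamily

For $\Omega\subseteq[N]$, the *$U$-cells* are the connected components of the graph on $\Omega$ that joins $a$ and $b$ when $h_j(a)=h_j(b)$ for some $j\in U$. If $U\subseteq V$, the $U$-cells refine the $V$-cells. For a measure $\mu$ and a cell $\Gamma$, let $\mu_\Gamma$ be $\mu$ conditioned on $\Gamma$.

**Lemma 1.** *There are a nonempty $\Omega\subseteq[N]$ and weights $\mu:\Omega\to[1/N,1]$ with two properties. Every cell has mass at least $M_0=N^{1-2^s\eta}/(2sm)$. If $\Gamma$ is a $(U\cup U')$-cell, and $A,A'\subseteq\Gamma$ are unions of $U$-cells and of $U'$-cells respectively, then*

$$\mu_\Gamma(A\cap A')\le\mu_\Gamma(A\cup A')^{1+\eta}.\tag{2}$$

*Proof.* Consider all sets $\Omega$ and all functions $q_U:\Omega\to[0,1]$ whose sum over each $U$-cell is at most 1. Put $\mu(a)=\prod_Uq_U(a)^\eta$, and maximize

$$\mu(\Omega)-M_0\sum_j|h_j(\Omega)|.$$

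The choice $\Omega=[N]$, $q_U=1/N$ gives a positive value, so the maximizer is nonempty. Deleting points preserves feasibility and does not increase the penalty. We may therefore assume $\mu>0$.

Optimizing $q_U$ on one cell $\Gamma$ by Lagrange multipliers gives $q_U(a)=\mu_\Gamma(a)\ge\mu(a)/N$. Hence $\mu(a)\ge(\mu(a)/N)^{1/2}$, that is, $\mu(a)\ge1/N$.

Deleting a $\{j\}$-cell lowers the penalty by at least $M_0$, so its mass is at least $M_0$. Every other cell contains such a cell.

For (2), let $V=U\cup U'$ and suppose that $E=A\cap A'$ is nonempty. Delete $(A\cup A')\setminus E$. For $j\in V$, each $\{j\}$-cell meeting $E$ lay in $A$ or in $A'$, so $E$ is now a union of $V$-cells. We may thus multiply $q_V$ on $E$ by $1/\mu_\Gamma(E)$. Maximality gives $\mu(E)\mu_\Gamma(E)^{-\eta}\le\mu(A\cup A')$, which implies (2). □

The set $\Omega$, the measure $\mu$ and the cells are fixed from now on. Adjoints and unlabeled norms refer to $L^2(\mu)$, or to $L^2(\mu_\Gamma)$ when we work on one cell $\Gamma$.

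### B.2 Mixing

Let $P_U$ be conditional expectation on $U$-cells. As a matrix, $P_U(a,b)=\mu_\Gamma(b)$ when $a$ and $b$ lie in the same $U$-cell $\Gamma$, and it is zero otherwise. A *word* is a nonempty product of such operators, and its *type* is the union of their labels. Words are Markov operators that preserve $\mu$.

**Lemma 2.** *(a) Let $\Gamma$ be a $(U\cup U')$-cell. If $f$ is supported on $S\subseteq\Gamma$ and $\mu_\Gamma(S)\le\sigma\le1$, then $\|P_UP_{U'}f\|\le8\sigma^{\eta/4}\|f\|$.*

*(b) There are an integer $\nu\le\rho^C$ and a tame $L$ such that every product of $\nu$ words of type $V$ is entrywise at most $LP_V$.*

*Proof.* (a) Assume $f\ge0$ and $\|f\|=1$. Put

$$A'=\{P_{U'}\mathbf 1_S>\sigma^{1/4}\},\qquad A=\{P_U\mathbf 1_{A'}>\sigma^{1/4}\},\qquad g'=\mathbf 1_{A'}P_{U'}f.$$

Both sets have measure at most $\sigma^{1/2}$. By conditional Cauchy–Schwarz, $\|P_{U'}f-g'\|$ and $\|\mathbf 1_{A^c}P_Ug'\|$ are at most $\sigma^{1/8}$.

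Moreover $\|\mathbf 1_AP_Ug'\|=\langle g,g'\rangle$ for some $g\ge0$ that is constant on $U$-cells, supported on $A$, and of norm at most 1. Applying (2) to the level sets of $g^2$ and $g'^2$ gives $\mathbb E\min(g,g')^2\le2(2\sigma^{1/2})^\eta$. Now use the pointwise inequality

$$gg'\le t(g^2+g'^2)+\min(g,g')^2/t$$

with $t=\sigma^{\eta/4}$. It gives $\langle g,g'\rangle\le5\sigma^{\eta/4}$, and (a) follows.

(b) Let $\|f\|_1=1$ on a $(U\cup U')$-cell. Splitting $|f|$ at the level $\|f\|_2$ and applying (a) to the upper part gives, by homogeneity,

$$\|P_UP_{U'}f\|_2\le9\|f\|_2^{1-\eta/4}\|f\|_1^{\eta/4}.\tag{3}$$

We induct on $|V|$. We first claim that every word $W$ of type $V$ satisfies, on each $V$-cell,

$$\|Wf\|_2\le L'\|f\|_2^{1-\chi}\|f\|_1^{\chi},\qquad L'\ge1\text{ tame},\quad\chi\ge\rho^{-C}.\tag{4}$$

This is clear if the first letter of $W$ is $P_V$, which covers $|V|=1$. Otherwise $W=W'P_{U'}W''$, where $W'$ has type $U\subsetneq V$, $U\cup U'=V$, and $W''$ may be the identity. The factor $W''$ contracts both norms and can be ignored.

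Take $f\ge0$ and $g=P_{U'}f$. Jensen's inequality for the spectral measure of $W'^*W'$, followed by the induction hypothesis, gives

$$\|W'g\|^2\le\langle g,(W'^*W')^\nu g\rangle^{1/\nu}\|g\|^{2-2/\nu}\le\big(L\|P_Ug\|^2\big)^{1/\nu}\|f\|^{2-2/\nu}.$$

Together with (3), this proves (4) with $\chi=\eta/(4\nu)$.

If $\|f\|_1=1$, then $\|f\|_2\le N\le T$, because the atoms of $\mu_\Gamma$ are at least $N^{-2}$. Iterating (4) shows that a product of $n=\lceil\chi^{-1}\log\log T\rceil$ words of type $V$ has $L^1\to L^2$ norm at most $3L'^{1/\chi}$. Taking adjoints gives the same $L^2\to L^\infty$ bound. A product of $2n$ such words thus has tame $L^1\to L^\infty$ norm on each $V$-cell, which is (b). Longer products can be regrouped, so one $\nu$ serves all $V$. □

### B.3 Closed sets

Let $\tau\le2^{-s-5}$ with $1/\tau$ tame, and put $\tau_l=\tau^{(16/\eta)^l}$. A set $D\subseteq\Omega$ is *$\tau$-closed* if every $U$-cell $\Gamma$ either lies in $D$ or satisfies $\mu_\Gamma(D)<\tau_{|U|}$. Intersections of closed sets are closed. So each $S$ has a smallest closed superset $\mathrm{cl}(S)$, which increases with $S$.

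**Lemma 3.** *We have $\mu(\mathrm{cl}(S))\le(1+2^s\tau_s^{-2})\mu(S)$. The factor is tame.*

*Proof.* Start from $S$. While some cell violates closedness, add a violating cell with $|U|$ as large as possible. Let $a_U$ be the total mass of the added $U$-cells.

When a $U$-cell is added, at least a fraction $\tau_{|U|}$ of it is already covered by $S$ and by earlier $U'$-cells with $U'\not\supseteq U$. For $U'\subsetneq U$, these overlaps total at most $a_{U'}$.

Let $U'$ be incomparable with $U$, put $V=U\cup U'$, and let $\Gamma$ be a $V$-cell. Just before the last $U$-cell inside $\Gamma$ is added, $\Gamma$ is neither covered nor violating. So the union $A'$ of the $U'$-cells added in $\Gamma$ by then has $\mu_\Gamma(A')<\tau_{|V|}$. Let $A$ be the union of all added $U$-cells in $\Gamma$. Lemma 2(a) gives

$$\mu(A\cap A')\le8\tau_{|V|}^{\eta/4}\sqrt{\mu(A)\mu(A')}.$$

Since $\tau_{|V|}^{\eta/4}=\tau_{|V|-1}^4\le\tau_{|U|}\tau_{|U'|}$, summing over $\Gamma$ yields

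$$\tau_{|U|}a_U\le\mu(S)+\sum_{U'\subsetneq U}a_{U'}+8\sum_{U'}\tau_{|U|}\tau_{|U'|}\sqrt{a_Ua_{U'}}.$$

Let $b=\max_U\tau_{|U|}^2a_U$, attained at a set of size $l$. Then $b/\tau_l\le\mu(S)+9\cdot2^sb/\tau_{l-1}^2$. As $\tau_l\le\tau_{l-1}^{64}$, this forces $b\le\mu(S)$, and the lemma follows. □

### B.4 Graded operators

Consider operators on $L^2(\mu;\mathbb C^b)$ with $b$ tame, viewed as $\Omega\times\Omega$ matrices of $b\times b$ blocks. Write $K\in\mathcal C_U$ if

$$\|K(a,a')\|\le L\,\overline W(a,a')\quad\text{for all }a,a',$$

where $L$ is tame and $\overline W$ lies in the closed convex hull of the words of type $U$.

Such a $K$ is block diagonal over $U$-cells and has tame operator norm. The class $\mathcal C_U$ is closed under sums, and under averages of operators with a common bound $L$. Also $\mathcal C_U\mathcal C_{U'}\subseteq\mathcal C_{U\cup U'}$. By Lemma 2(b),

$$K\in\mathcal C_U\quad\Longrightarrow\quad\|K^\nu(a,a')\|\le(\text{tame})\cdot P_U(a,a').\tag{5}$$

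Let $\mathcal D$ be a family of subsets of $[s]$ that contains $\emptyset$ and is closed under taking subsets. We call $(A_V)_{V\in\mathcal D}$ *graded* if $A_\emptyset$ is a tame multiple of the identity and

$$A_V=A_\emptyset+\sum_{\emptyset\ne U\subseteq V}K_U,\qquad K_U\in\mathcal C_U.$$

The components $K_U$ are determined by Möbius inversion. Sums and products of graded families, taken for each $V$ separately, are graded.

**Lemma 4.** *If $(A_V)$ is graded and every $A_V$, including $A_\emptyset$, has an inverse of tame norm, then $(A_V^{-1})$ is graded.*

*Proof.* Normalize $A_\emptyset=I$ and list $\mathcal D$ in order of nondecreasing size. Suppose $A_V=I$ for all $V$ before $U$. Then $A_U=I+K$ with $K\in\mathcal C_U$, and

$$(I+K)^{-1}=\sum_{i<2\nu}(-K)^i+K^\nu(I+K)^{-1}K^\nu.$$

By (5), on each $U$-cell $K^\nu$ has tame $L^1\to L^2$ and $L^2\to L^\infty$ norms. So the last term is entrywise bounded by a tame multiple of $P_U$. Hence $(I+K)^{-1}=I+K'$ with $K'\in\mathcal C_U$.

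Multiply each $A_V$ on the left by $I+\mathbf 1\{U\subseteq V\}K'$. The new family is graded, has inverses of tame norm, and equals $I$ up to and including $U$. After at most $2^s$ steps it equals $I$ everywhere. Thus $(A_V^{-1})$ is a product of graded families. □

### B.5 Creating spectral gaps

A *system* is a collection of functions $\psi_U:\Omega\to\mathbb R^{b_U}$ with $b_U$ and $\sup_a\|\psi_U(a)\|$ tame. Put $b=\sum_Ub_U$. For $e=(e_U)\in L^2(\mu;\mathbb R^b)$, define

$$X_Ve=\sum_{U\subseteq V}\langle\psi_U,P_Ue_U\rangle,\qquad G_V=X_V^*X_V,\qquad (J_Ve)_U=\mathbf 1\{U\subseteq V\}P_Ue_U.$$

Here the inner product is taken pointwise, so $X_Ve$ is a real function on $\Omega$.

For $U,U'\subseteq V$, the $(U,U')$ block of $G_V$ is $P_U\psi_U\psi_{U'}^\top P_{U'}$. Hence $(G_V)$ and $(J_V)$ are graded, with $G_\emptyset=J_\emptyset=0$. Also $X_VJ_U=X_U$ for $U\subseteq V$.

An operator $Y$ has *gap $(\lambda,\gamma)$* if $Y^*Y$ has no eigenvalue in $(\lambda,\gamma)$. Throughout, $\gamma\le1$, $1/\gamma$ is tame, and

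$$\exp(-\log^3T)\le\lambda\le\exp(-\tfrac12\log^3T).$$

If $X_U$ has this gap, let $R_U$ invert $G_U$ on the eigenvalues at least $\gamma$ and vanish on the others.

**Lemma 5.** *(a) If $X_U$ has gap $(\lambda,\gamma)$ for all $U\in\mathcal D$, then $(R_U)_{U\in\mathcal D}$ is graded.*

*(b) If $X_U$ has gap $(\lambda,\gamma)$ for all $U\subsetneq V$, then there is a tame $L$ such that, on each $V$-cell, $G_V$ has at most $L$ eigenvalues in $[L\lambda,1/L]$. The same $L$ serves all systems with the same $\gamma$ and the same bounds on $b_U$ and $\psi_U$.*

*Proof.* (a) We have

$$R_U=\frac1{2\pi i}\oint\zeta^{-1}(\zeta-G_U)^{-1}\,d\zeta.$$

The contour can be taken to be the same for all $U$, of tame length, crossing the real axis at $\gamma/2$, and at distance at least $\gamma/4$ from 0 and from all the spectra. Apply Lemma 4 to the integrand.

(b) Let $Z_U=J_U-R_UG_U$. This is an orthogonal projection, and $\|X_VZ_U\|=\|X_UZ_U\|\le\sqrt\lambda$.

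The families $(R_U)$ and $(Z_U)$ are graded on the proper subsets of $V$. Extend them to $V$ by giving them zero $V$-component, and call the resulting operators $R^\circ$ and $Z^\circ$. By Möbius inversion, these are signed sums of the $R_U$ and of the $Z_U$. The graded family $J-Z-RG$ vanishes on all proper subsets of $V$. Therefore

$$K=J_V-Z^\circ-R^\circ G_V\in\mathcal C_V.$$

Let $e$ be a unit vector on a $V$-cell, in the span of the eigenvectors in question. Then $J_Ve=e$ and $\|G_Ve\|\le1/L$. Also $e=X_V^*f$ with $\|f\|^2\le1/(L\lambda)$, so $\|Z_Ue\|\le L^{-1/2}$.

It follows that $\|Ke-e\|\le(\text{tame})\cdot L^{-1/2}$. For a large enough tame $L$, this gives $\|K^\nu e-e\|\le1/2$. The dimension of the span is therefore at most four times the squared Hilbert–Schmidt norm of $K^\nu$ on the cell. This is tame by (5), and we enlarge $L$ to exceed it. □

For an operator $Y$ into $L^2(\mu)$, write $Y^D=\mathbf 1_{\Omega\setminus D}Y$. Suppose that $D$ is $\tau$-closed and $e$ lies in the range of $(X_V^D)^*$. Then each $e_U$ is constant on $U$-cells and vanishes on those contained in $D$. The set $D$ occupies less than a fraction $\tau$ of every other cell. Hence

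$$\|\mathbf 1_DX_Ve\|^2\le L_0\tau\|e\|^2,\tag{6}$$

where $L_0$ is tame and depends only on the system.

**Lemma 6.** *Let $Y$ have gap $(\lambda,\gamma)$. Suppose that $\|\mathbf 1_DYe\|^2\le\frac\gamma4\|e\|^2$ on the range of $(Y^D)^*$. Then $Y^D$ has gap $(2\lambda,\gamma/4)$.*

*Proof.* Let $e$ be a unit eigenvector of $(Y^D)^*Y^D$ with eigenvalue $g>2\lambda$. Then $e=Y^*f$ with $\|f\|^2=1/g$. So the part of $e$ in the eigenspaces of $Y^*Y$ for $[0,\lambda]$ has squared norm at most $\lambda/g<1/2$. Hence $\|Ye\|^2\ge\gamma/2$, and $g=\|Ye\|^2-\|\mathbf 1_DYe\|^2\ge\gamma/4$. □

List the nonempty subsets of $[s]$ in order of nondecreasing size.

**Lemma 7.** *Suppose $X_U$ has gap $(\lambda,\gamma)$ for every $U$ before $V$. Then we can append coordinates to $\psi_V$, and multiply every $\psi_U$ by $\mathbf 1_{\Omega\setminus D}$ for a set with $\mu(D)\le2^{-s-1}\mu(\Omega)$, so that the following holds. The result is a system with gap $(T^3\lambda,\gamma')$ at $V$ and at all earlier sets, with $1/\gamma'$ tame. The new coordinates vanish wherever all the old $\psi_U$ vanish.*

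*Proof.* **Parameters.** Let $D$ be $\tau$-closed with $L_0\tau\le\gamma/4$. By (6) and Lemma 6, $X_U^D$ has gap $(2\lambda,\gamma/4)$ for all earlier $U$. Write $X=X_V$ and $G^D=(X^D)^*X^D$. Lemma 5(b) gives a tame integer $L$, independent of $\tau$ and $D$, such that $G^D$ has at most $L$ eigenvalues in $[\lambda',1/L]$ on each $V$-cell, where $\lambda'=2L\lambda$. Put

$$\lambda''=T^2\lambda',\qquad\Phi_*=1+L\log(1+1/\lambda''),\qquad n_*=\lceil64L\Phi_*\rceil+1,\qquad t_n=\frac1L\Big(1-\frac n{2n_*}\Big).$$

The number $n_*$ is tame. We will choose $\tau$ after these parameters, and a tame threshold $M$ after $\tau$.

**Procedure.** Maintain a set $S$, initially empty, and $D=\mathrm{cl}(S)$. Each $V$-cell $\Gamma$ may be *refreshed* several times, indexed by $n=0,1,\dots$. Let $D_n$ be the value of $D$ just before refresh $n$ of $\Gamma$. That refresh does two things:

- It assigns to $\Gamma$ the left singular vectors $y_1,\dots,y_d$ of $X^{D_n}$ on $\Gamma$ whose squared singular values lie in $(\lambda'',t_n]$. They are orthonormal in $L^2(\mu_\Gamma)$, and $d\le L$.
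- It adds $\{a\in\Gamma:\sum_ly_l(a)^2>M\}$ to $S$ and updates $D$.

A cell is *due* if it has never been refreshed, or if its current vectors satisfy $\sum_l\|\mathbf 1_Dy_l\|^2>1/(16L)$. We refresh due cells until none is left.

**Termination.** Fix $\Gamma$, and consider its refreshes $n$ and $n+1\le n_*$. On $\Gamma$, put $G=G^{D_n}$ and $G'=G^{D_{n+1}}$. Let $Q$ be the spectral projection of $G$ for $[0,t_n]$, and $Q'$ that of $G'$ for $[\lambda',t_{n+1}]$. Define

$$\Phi_n=\log\det(I+QGQ/\lambda'').$$

There are at most $T$ nonzero eigenvalues, so those below $\lambda'$ contribute at most $1/T$. Hence $0\le\Phi_n\le\Phi_*$.

Let $Y=X^{D_n}Q$, so that $QG'Q=Y^*Y-Y^*\mathbf 1_{D_{n+1}}Y$. The operator $Y(\lambda''+Y^*Y)^{-1}Y^*$ dominates half the projection onto the span of the $y_l$. Since $\Gamma$ was due, concavity of $\log\det$ gives

$$\log\det(I+QG'Q/\lambda'')\le\Phi_n-\operatorname{tr}\big[\mathbf 1_{D_{n+1}}Y(\lambda''+Y^*Y)^{-1}Y^*\big]\le\Phi_n-\frac1{32L}.\tag{7}$$

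Next we compare $Q$ and $Q'$, following Davis & Kahan (1970). We have $G-G'=X^*\mathbf 1_{D_{n+1}\setminus D_n}X$, so (6) gives $\|(G-G')Q'\|\le\|X\|\sqrt{L_0\tau}$. For $E=(I-Q)Q'$, we have $GE=(I-Q)(G-G')Q'+EG'Q'$. Therefore

$$t_n\|E\|\le\|GE\|\le\|X\|\sqrt{L_0\tau}+t_{n+1}\|E\|,$$

and so $\|E\|\le\xi:=2Ln_*\|X\|\sqrt{L_0\tau}$.

Now fix $\tau\le2^{-s-5}$, with $1/\tau$ tame, so small that

$$L_0\tau\le\min\Big\{\frac\gamma4,\frac1{16L}\Big\},\qquad 2L\xi^2+\frac1T\le\frac1{64L}.$$

The operator $H=G'Q'$ has rank at most $L$. It satisfies $0\preceq H\preceq G'$ and $H^{1/2}QH^{1/2}\succeq(1-\xi^2)H$. Thus

$$\log\det(I+QG'Q/\lambda'')\ge\log\det(I+H^{1/2}QH^{1/2}/\lambda'')\ge\Phi_{n+1}-\frac1T-2L\xi^2.$$

With (7), this gives $\Phi_{n+1}\le\Phi_n-1/(64L)$. So no cell reaches index $n_*$, and the procedure ends.

Each refresh of $\Gamma$ adds mass at most $(L/M)\mu(\Gamma)$ to $S$. Hence $\mu(S)\le n_*L\mu(\Omega)/M$. By Lemma 3, a tame $M$ makes $\mu(D)\le2^{-s-1}\mu(\Omega)$.

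**The new system.** On each $V$-cell, append its final vectors $y_l$ to $\psi_V$, padded with zeros to length $L$. Then multiply everything by $\mathbf 1_{\Omega\setminus D}$. The new coordinates have norm at most $\sqrt M$, so this is a system. They vanish wherever the old ones do, because each $y_l$ lies in the range of $X^{D_n}$.

No earlier set contains $V$, so the earlier sets have gap $(2\lambda,\gamma/4)$.

Consider a $V$-cell whose last refresh had index $n$, and put $\widetilde Y(e,u)=X^{D_n}e+\sum_lu_ly_l$. The operator $\widetilde Y\widetilde Y^*$ arises from $X^{D_n}(X^{D_n})^*$ by adding 1 to each eigenvalue in $(\lambda'',t_n]$. So $\widetilde Y$ has gap $(\lambda'',1/(2L))$.

The cell is not due. Together with (6) and Cauchy–Schwarz, this gives, on the range of $(\widetilde Y^D)^*$,

$$\|\mathbf 1_D\widetilde Y(e,u)\|^2\le\Big(L_0\tau+\frac1{16L}\Big)\|(e,u)\|^2\le\frac1{8L}\|(e,u)\|^2.$$

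By Lemma 6, $\widetilde Y^D$ has gap $(2\lambda'',1/(8L))$. It has the same nonzero singular values as the new $X_V$ on this cell. Finally $2\lambda''\le T^3\lambda$. □

### B.6 Completion of the proof

Start with $\psi_{\{j\}}=\xi_j$, no other coordinates, $\lambda=\exp(-\log^3T)$ and $\gamma=1$. Apply Lemma 7 to each $V$ in turn. Let $I$ be the set of points of $\Omega$ that are never deleted. It has at least half the mass of $\Omega$, so it is nonempty.

The final system vanishes off $I$. It has a common gap at every $U$, with $\lambda\le T^{3\cdot2^s}\exp(-\log^3T)$. Put $X=X_{[s]}$ and $\Pi=XR_{[s]}X^*$. The matrix $\Pi$ is supported on $I\times I$, and $\|X-\Pi X\|\le\sqrt\lambda$.

By Lemma 5(a), $|\Pi(a,b)|\le L\,\overline W(a,b)$ for a tame $L$ and some $\overline W$ in the closed convex hull of all words. Each row of a word sums to 1. Each entry of a word is at most $1/M_0$, because this holds for its last letter by Lemma 1. Therefore

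$$\sum_b|\Pi(a,b)|\le L,\qquad|\Pi(a,b)|\le L/M_0.$$

For $i\in[m]$, the function $a\mapsto\phi_a(i)\mathbf 1_I(a)$ equals $Xe$, where the first coordinate of $e_{\{j\}}$ is $\mathbf 1\{h_j=i\}$ and all other coordinates vanish. We have $\|e\|^2\le sN$ and $\mu(a)\ge1/N$. So for every $a\in I$,

$$\Big\|\phi_a-\sum_b\Pi(a,b)\phi_b\Big\|_\infty\le N\sqrt{s\lambda}.$$

Take $c=1/(2C_*+3)$. For large $T$ we have $4sLN^{2^s\eta}\le\Lambda$, and hence $2L/M_0\le\Lambda m/N\le1$. In particular $1-\Pi(a,a)\ge1/2$. The weights $w_b=\Pi(a,b)/(1-\Pi(a,a))$ for $b\ne a$ satisfy all three bounds of Theorem 2. □

## C Proof of Theorem 3

Constants in this section depend only on $s$ and $B$. On the event of Theorem 1, an optimal action is never eliminated, and every action that survives level $\ell$ has regret at most $4\cdot2^{-\ell}$. The regret of any single round is $O(1)$. Hence

$$\mathrm{Reg}_T=O\Big(1+\mathbb E\sum_\ell2^{-\ell}|\Psi_\ell|\Big).\tag{8}$$

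Fix $\ell$ and let $N$ be the final size of $\Psi_\ell$. Take $\Lambda$ from Theorem 2 and put $H=28\bar p\log T$. If $N<\max\{2\Lambda m,H\}$, the contribution of this level is within the claimed bound, since $m\le\sqrt{mT}$. Assume otherwise.

**The sparse features.** Call $t\in\Psi_\ell$ *good* if some $w^t$, supported on earlier rounds of $\Psi_\ell$, satisfies

$$\|w^t\|_1\le\Lambda,\qquad\|w^t\|_2^2\le2\Lambda^2m/N,\qquad\Big\|\phi_t-\sum_iw_i^t\phi_i\Big\|_\infty\le\exp(-\log^2T).$$

More than $N/2$ rounds are good. Otherwise we could apply Theorem 2 to the other rounds, and the last round of the resulting set $I$ would be good.

**The dense features.** For good $t$, put $d_t=x_t-\sum_iw_i^tx_i$, which has norm at most $2\Lambda$. Let $\Sigma_t=T^{-4}I+\sum_id_id_i^\top$, where the sum is over earlier good rounds. The determinant identity behind the elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives

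$$\sum_{t\text{ good}}\log(1+d_t^\top\Sigma_t^{-1}d_t)\le p\log(1+4\Lambda^2T^5)\le7p\log T.$$

So some good $t$ has $d_t^\top\Sigma_t^{-1}d_t\le H/N$. For earlier good $i$, put $u_i=d_i^\top\Sigma_t^{-1}d_t$. Then

$$\|u\|_2^2\le H/N,\qquad\|u\|_1\le\sqrt H,\qquad\Big\|d_t-\sum_iu_id_i\Big\|_2\le T^{-2}.$$

**The width.** Evaluate (1) for the action played in round $t$ at

$$w=w^t+\sum_iu_i(\mathbf 1_{\{i\}}-w^i).$$

The residual in $x$ is $d_t-\sum_iu_id_i$. The residual in $\phi$ has $\ell_1$ norm at most $m(1+\sqrt H)\exp(-\log^2T)$. Moreover $\|w\|_1\le3\Lambda\sqrt H$ and $\|w\|_2\le4\Lambda\sqrt{Hm/N}$.

The width of this action exceeded $2^{-\ell}$ when it was played. Multiplying by $N\le T$ gives

$$2^{-\ell}N\le2B+4\Lambda\sqrt H\big(\delta'T+\kappa\sqrt{mT}\big).$$

Insert this in (8) and use $\kappa=O(\sqrt{\bar p\log T})$. Decreasing $c$ absorbs the constants and logarithms, which proves part 1.

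For part 2, Remark 1 gives $\delta=O(T^{-1/(2+\alpha)})$ and $m=O(T^{\alpha/(2+\alpha)})$, so Assumption 3 holds for large $T$. Both $\sqrt{mT}$ and $\delta T$ are $O(T^{(1+\alpha)/(2+\alpha)})$. □

## D Proof of Theorem 4

We use the standard bound of Auer et al. (2002). Suppose that there are $N\ge4$ actions and that $\Delta\le\sqrt{N/T}$. Suppose also that, for each action, the model contains a reward function equal to $\Delta$ on that action and to 0 on the others. Pinsker's inequality against the zero function shows that the average regret over these functions is at least

$$\Delta T\Big(1-\frac1N-\frac\Delta2\sqrt{T/N}\Big)\ge\frac{\Delta T}4.\tag{9}$$

**Part 1.** In a component attaining $\alpha$, place $N=\lceil T^{\alpha/(2+\alpha)}\rceil$ disjoint smooth bumps of height $\Delta=cN^{-1/\alpha}$. Use their centers as actions, and apply (9).

**Part 2.** For a small constant $c_0>0$, put

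$$n=\lceil\exp(c_0\sqrt{\log T})\rceil,\qquad l=\lceil\alpha^{-1}\log_2n\rceil,\qquad m=\lceil(T/n)^{\alpha/(2+\alpha)}\rceil.$$

*The hypergraph.* We use the deletion method (Erdős & Hajnal, 1966). Take three classes of $m$ vertices. Include each triple with one vertex per class independently, with probability $2n/m^2$. By Chernoff's bound, all degrees lie in $[n,3n]$ with probability tending to 1.

The expected number of cycles of length $2j$ in the vertex–edge incidence graph is at most $(3m)^jm^j(2n/m^2)^j=(6n)^j$. For small $c_0$ and large $T$, the sum over $j\le2l+3$ is at most $m/4$. So some outcome has all degrees in $[n,3n]$ and at most $m/2$ such cycles. Delete one edge from each of these cycles. This leaves $N\ge mn/2$ edges, and the incidence graph has no cycle of length at most $4l+6$.

*Approximate indicators.* Fix an edge $E$. For a vertex $v$ at distance $i\le l$ from $E$ in the hypergraph, put $\vartheta(v)=\frac13(-\frac12)^i$. Put $\vartheta(v)=0$ on all other vertices. The sum of $\vartheta$ over $E$ is 1.

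Let $E'\ne E$ have its nearest vertex at distance $i\le l$. Since there are no short cycles, its other two vertices are at distance $i+1$. The sum over $E'$ is therefore 0 if $i<l$, and at most $2^{-l}$ in absolute value if $i=l$. The sum over any farther edge is 0.

*Embedding.* In each of the three blocks, choose $m$ disjoint cubes of side comparable to $m^{-1/d}$, one for each vertex of the corresponding class. Each cube supports a smooth bump that equals 1 on its middle half.

Represent an edge by an action whose three blocks lie in the middle halves of its three cubes. Since all degrees are at most $3n$, we can make the first blocks of distinct actions at least $c(mn)^{-1/d}$ apart. Set all other features to zero.

For the edge $E$, give the bump of each vertex $v$ the height $\Delta\vartheta(v)$. In the first block, add disjoint bumps of width comparable to $(mn)^{-1/d}$ that cancel the reward at every $E'\ne E$. Their heights are at most $2^{-l}\Delta$. Set all other components to zero.

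The resulting reward is $\Delta$ at $E$ and 0 at every other action. Each component has Hölder norm at most

$$C\Delta\big(m^{1/\alpha}+2^{-l}(mn)^{1/\alpha}\big)\le2C\Delta m^{1/\alpha}.$$

Take $\Delta=c_1(n/T)^{1/(2+\alpha)}$ with $c_1$ small. Then this norm is at most $B$, and $\Delta\le\sqrt{N/T}$. By (9), the worst-case regret is at least

$$\frac{c_1}4\,T^{\frac{1+\alpha}{2+\alpha}}\,n^{\frac1{2+\alpha}}\ \ge\ T^{\frac{1+\alpha}{2+\alpha}}\exp\big(c\sqrt{\log T}\big)$$

for all large $T$. □
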